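# Optimism in Markovian Bandits: How Hard Is It to Run MB-UCRL2?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gast, Gaujal and Khun argue that MB-UCRL2, their adaptation of UCRL2 to discounted Markovian bandits, needs time exponential in the number $n$ of arms. Their theorem excludes only implementations by local indices. We prove lower bounds against all implementations, on the confidence sets that the algorithm itself produces while learning a deterministic bandit.

For every fixed discount factor $\beta$, a run of MB-UCRL2 on identical three-state arms can compute a minimum vertex cover. It therefore needs time $2^{\Omega(n)}$ under the randomized exponential time hypothesis. Three states are necessary, because local indices are exact with two.

Extended value iteration, usually identified with MB-UCRL2, has a different complexity. It is exponential in $n$ when the horizon $H=1/(1-\beta)$ may grow. For fixed $H$ and arm size, however, $K$ episodes can be run at precision $1/\sqrt K$ in time $nK^{O(H)}$. Under the same hypothesis, this exponent must be linear in $H$.

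## 1 Introduction

A Markovian bandit with $n$ arms of $S$ states is a Markov decision process (MDP) with $S^n$ states. When its parameters are known, Gittins indices give an optimal policy in time linear in $n$ [8]. Gast, Gaujal and Khun [7] ask which learning algorithms inherit this property. They show that posterior sampling (MB-PSRL) and optimism through a reward bonus (MB-UCBVI) do. They conjecture that MB-UCRL2, which optimizes over confidence sets for the transition matrices, has no efficient implementation [7, Section 4.2].

Their evidence is a two-arm example in which no locally computed index is optimistic [7, Theorem 3]. This leaves two possibilities open. An efficient algorithm might use all the arms jointly. And even if some confidence sets are hard, a learner might never meet them, since their centers come from data and their radii come from its own decisions.

In this paper, we rule out both possibilities under standard complexity assumptions. We construct bandits on which, with probability at least $0.9$, the last policy of the run solves a prescribed NP-hard instance (Theorems 1 and 2). This remains true when the optimization is only approximate.

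We also show where hardness stops (Theorem 3). MB-UCRL2 is an index algorithm when $S=2$. For every fixed $S$ and $\beta$, extended value iteration can be carried out in time linear in $n$ and polynomial in the inverse precision.

**Related Work.** The closest result is [7, Theorem 3]. We know of no earlier complexity lower bound for MB-UCRL2. UCRL2 and extended value iteration are due to [11]. In linear bandits, the optimistic step is NP-hard for some decision sets [4]. Wang et al. [16] keep optimism tractable in restless bandits by working arm by arm on a Lagrangian relaxation.

The confidence set of MB-UCRL2 is not rectangular, because each row of an arm is shared by many global states. Robust policy evaluation over non-rectangular polytopes is NP-hard [18], and a finer classification appears in [14]. Those reductions design the uncertainty set. Here it must be a product of $\ell_1$ balls whose radii we do not choose.

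Extended value iteration solves a bandit superprocess [17, 2, 9], in which each arm has several actions. A problem of this kind, Pandora's box with nonobligatory inspection, is NP-hard [5]. Its reduction also does not apply, since an $\ell_1$ ball allows a jump to *every* state of the arm. Our upper bound uses Whittle's retirement option [17].

## 2 Markovian Bandits and Episodic Learning

Each arm $a\in[n]$ has its own set of $S$ states. Activating an arm in state $x$ gives a reward in $[0,1]$ with mean $r(x)$ and moves that arm according to $Q(x,\cdot)$. The other arms do not move. For a global state $\mathbf x$, we write $\mathbf x[y]$ for the state obtained by putting the arm that owns $y$ in state $y$.

A policy maps global states to arms. Its discounted value in a model $M$ is $V^\pi_M$, and the optimal value is $V^*_M$. Both lie in $[0,H]$, where $H=1/(1-\beta)$. For a distribution $\mu$, we write $V(\mu)$ for the average of $V$.

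Learning lasts $K\ge4$ episodes. Episode $k$ starts at time $t_k$ in a state $\mathbf X_{t_k}\sim\rho$ and has length $H_k$, with $\mathbb P(H_k>t)=\beta^t$. All these draws are independent. The learner uses one policy $\pi_k$ throughout episode $k$. As in the regret lower bound of [7], $\rho$ may correlate the arms.

## 3 Three Readings of MB-UCRL2

Let $N_k(x)$ be the number of activations of state $x$ before episode $k$, and let $\hat r_k,\hat Q_k$ be the empirical estimates. The confidence set $\mathcal C_k(x)$ of [7] consists of the rewards $r'\in[0,1]$ and probability vectors $q'$ such that
$$
|r'-\hat r_k(x)|\le\theta_kb_k(x),\qquad \tfrac12\|q'-\hat Q_k(x,\cdot)\|_1\le b_k(x),\qquad b_k(x)=\sqrt{\frac{L_k}{\max\{1,N_k(x)\}}}.
$$
Here $L_k=\frac12\log(2^SSnKt_k)$, and $\theta_k\in(0,1]$ is defined by $\theta_k^2L_k=\frac12\log(2SnKt_k)\ge1$.

A model in $\mathbb M_k$ selects one element of $\mathcal C_k(x)$ for each local state $x$, so it is a Markovian bandit. A model in the larger set $\overline{\mathbb M}_k$ selects one element of $\mathcal C_k(x_a)$ for each pair $(\mathbf x,a)$. An optimistic rule with *tolerance* $\varepsilon_k$ requires
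$$
\max_{M'\in\mathbb A_k}V^{\pi_k}_{M'}(\mu_k)\ \ge\ \max_{M'\in\mathbb A_k}V^*_{M'}(\mu_k)-\varepsilon_k. \tag{1}
$$
We consider three choices of $\mathbb A_k$ and $\mu_k$.

| Rule | $\mathbb A_k$ | $\mu_k$ | Origin |
|---|---|---|---|
| averaged | $\mathbb M_k$ | $\rho$ | the definition of MB-UCRL2 in [7] |
| pointwise | $\mathbb M_k$ | $\delta_{\mathbf X_{t_k}}$ | the same, at the observed initial state |
| extended | $\overline{\mathbb M}_k$ | $\delta_{\mathbf X_{t_k}}$ | implied by extended value iteration |

Under the averaged rule, $\pi_k$ is fixed before $\mathbf X_{t_k}$ is drawn. The tolerance is $0$ in [7] and $1/\sqrt{t_k}\le1/\sqrt k$ in UCRL2 [11].

An *implementation* of a rule is a program that receives $n,S,K,\beta$ and an explicit list describing $\rho$, and that plays policies satisfying (1). Its running time is its expected total time over the $K$ episodes. Our lower bounds hold even if it is also told the true model.

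We use the randomized exponential time hypothesis (rETH) in its clause form, which follows from the usual form by sparsification [10]. It states that, for some $c>0$, no bounded-error algorithm decides 3-SAT with $m$ clauses in time $O(2^{cm})$.

## 4 Complexity Analysis

### 4.1 MB-UCRL2 Is Exponential with Three States per Arm

Let $\mathrm{vc}(G)$ be the size of a minimum vertex cover of a graph $G$.

**Theorem 1.** *Fix a rational $\beta\in(0,1)$. There is a constant $C$, depending only on $\beta$, with the following property. Let $G$ be a graph on $[n]$ of maximum degree at most $3$, and let $\eta\in(0,1/4]$ be rational. One can build in polynomial time a bandit with $n$ identical deterministic three-state arms, a distribution $\rho$, and a state $\mathbf x_e$ in its support for each edge $e$, such that the following holds.*

*If $K\ge(n/\eta)^C$ and the learner follows the averaged rule with $\varepsilon_k\le\eta^2\sqrt{n/k}$, then with probability at least $0.9$ the arms $\pi_K(\mathbf x_e)$ form a vertex cover of size at most $\mathrm{vc}(G)+C\eta n$.*

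**Corollary 1.** *Let $S=3$ and fix a rational $\beta\in(0,1)$. There is $c>0$ such that the averaged rule has:*

1. *no implementation in time $\mathrm{poly}(n,K)$ with tolerance $c\sqrt{n/k}$, unless $\mathrm{NP}=\mathrm{RP}$;*
2. *no implementation in time $2^{o(n)}\mathrm{poly}(K)$ with tolerance $cn^{-3/2}k^{-1/2}$, under rETH.*

Both statements cover exact implementations, so they establish the conjecture of [7]. The first tolerance is large: up to a logarithmic factor, it has the order of the radii of the rewarding states in the construction.

**Sketch of proof.** Late in the run, the optimistic policy is optimal for the true model, and the bonus only breaks ties. In each arm, the optimist must send the uncertain mass to one of two states. One is slightly better when the arm runs alone. The other is better when a second arm is waiting. Each edge of $G$ is an initial state in which one of two arms must wait for the other. So each edge needs an endpoint that makes the second choice, and every arm making that choice pays a fixed cost.

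### 4.2 A Lower Bound for Extended Value Iteration

Theorem 1 uses the fact that one model must serve several initial states. Removing this constraint does not remove the hardness.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Given a 3-CNF formula with $m$ clauses and an integer $H\ge2$, one can build in time $\mathrm{poly}(m,H)$ a deterministic bandit with $n\le Cm$ ten-state arms, a distribution $\rho$, a state $\mathbf x^\circ$ in its support, and an integer $T\le Cm$, such that the following holds.*

*Suppose that $K\ge(mH)^C2^{Cm/H}$ and that the learner follows the pointwise or the extended rule with $\varepsilon_k\le H/\sqrt k$. Given that episode $K$ starts in $\mathbf x^\circ$, with probability at least $0.9$ the first $T$ actions of $\pi_K$ encode a satisfying assignment, if one exists.*

**Corollary 2.** *Let $S=10$. With tolerance $H/\sqrt k$, the pointwise and extended rules have:*

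1. *no implementation in time $\mathrm{poly}(n,H,K)$, unless $\mathrm{NP}=\mathrm{RP}$;*
2. *no implementation in time $2^{o(n)}\mathrm{poly}(H,K)$, under rETH;*
3. *no implementation in time $\mathrm{poly}(n)K^{cH}$ for any sufficiently large fixed integer $H$, under rETH, where $c>0$ does not depend on $H$.*

**Sketch of proof.** Each arm is a short job. All jobs have the same Gittins index, so all orders are optimal. The bonus of a job is a maximum over the states to which it could jump, and is therefore convex in its discounted starting time. We choose the rewards so that this function is an envelope of tangents to a parabola. The parabolas add up to a constant. What remains is the squared distance from each starting time to a prescribed set.

### 4.3 Where the Lower Bounds Stop

**Theorem 3.**

1. *If $S=2$, a locally computed index policy satisfies all three rules with tolerance $0$.*
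2. *Let $S\ge2$, $\varepsilon\in(0,1]$ and $\ell=\lceil H\log(4H^2/\varepsilon)\rceil$. There is a policy that satisfies the extended rule with tolerance $\varepsilon$ at every initial state. Each of its actions can be computed in $(n+S^{\min\{n,\ell\}})\,\mathrm{poly}(S,\ell)$ arithmetic operations.*

The first part shows that three states are the minimum, both in Theorem 1 and in the counterexample of [7].

For fixed $S$ and $H$, the second part with $\varepsilon=1/\sqrt K$ implements the extended rule in time $nK^{O(H\log S)}$. For $S=10$, this matches Corollary 2(3) up to the constant in the exponent. At a fixed discount factor, the extended rule is thus linear in $n$, while the averaged rule is exponential under rETH.

## 5 Conclusion

The computational separation between MB-PSRL and MB-UCRL2 proposed in [7] holds along actual runs, for every rational discount factor and with the smallest possible arms. For extended value iteration, the exponent is governed by the smaller of $n$ and $H\log K$.

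These lower bounds concern the optimistic rules. They do not make learning hard, as the efficient algorithms of [7] show. We leave open the exact complexity of the pointwise rule at a fixed discount factor.

---

Appendix A analyzes a run on a deterministic bandit. Appendices B and C apply this analysis to the two lower bounds. Appendix D proves the upper bounds.

## A Lemmas Common to the Two Lower Bounds

Let $\nu\ge2$. We call $(M,\rho)$ *$\nu$-regular* if the following conditions hold for some integer $T$.

- Transitions $x\mapsto x^+$ and rewards are deterministic, and rewards lie in $[0,1/2]$. Each arm has an absorbing *dead* state $d_a$ of reward $0$, reached from all its states. The other states are *live*.
- Every live state is reachable from the support of $\rho$. From each $\mathbf x$ in the support, the number $\tau(\mathbf x)$ of activations needed to reach the all-dead state $\mathbf d$ is at most $T$.
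- From each such $\mathbf x$, every policy is optimal or loses at least $1/\nu$. Optimal policies reach $\mathbf d$ at time $\tau(\mathbf x)$.
- We have $n,S,H,\beta^{-T}\le\nu$, and $\rho\ge1/\nu$ on its support.

In such a model, $\mathcal C_k(x)$ is centered at the true parameters. Indeed, one visit makes the estimates exact, and before that visit the constraints are vacuous. In particular, $M\in\mathbb M_k$.

Write $V^*=V^*_M$. If $M'\in\overline{\mathbb M}_k$ selects $(r',q')$ at $(\mathbf x,a)$, define its *gain* there by
$$
G_{M'}(\mathbf x,a)=r'-r(x_a)+\beta\sum_yq'(y)\big(V^*(\mathbf x[y])-V^*(\mathbf x[x_a^+])\big).
$$
Since $1+\beta H=H$, we have $|G_{M'}(\mathbf x,a)|\le Hb_k(x_a)$.

### A.1 First-Order Expansion

Part (a) of the next lemma is the usual simulation lemma [12].

**Lemma 1.** *Let $M'\in\overline{\mathbb M}_k$ and $\bar b=\max_xb_k(x)$. Let $(\mathbf x_t,a_t)_{t\ge0}$ be the trajectory of $\pi$ in $M$ from $\mathbf x$. Then:*

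*(a) $|V^\pi_{M'}(\mathbf x)-V^\pi_M(\mathbf x)|\le H\sum_t\beta^tb_k(x_{t,a_t})$.*

*(b) The quantity $V^\pi_{M'}(\mathbf x)-V^*(\mathbf x)-\sum_t\beta^tG_{M'}(\mathbf x_t,a_t)$ is at most $2H^3\bar b^2$. If $\pi$ is optimal in $M$ at every state, it is also at least $-2H^3\bar b^2$.*

*Proof.* The Bellman equation of $\pi$ in $M'$ gives
$$
|V^\pi_{M'}(\mathbf x_t)-r(x_{t,a_t})-\beta V^\pi_{M'}(\mathbf x_{t+1})|\le Hb_k(x_{t,a_t}).
$$
Multiplying by $\beta^t$ and summing proves (a).

For (b), let $\Delta(\mathbf x,a)=V^*(\mathbf x)-r(x_a)-\beta V^*(\mathbf x[x_a^+])\ge0$. Telescoping gives
$$
V^\pi_{M'}(\mathbf x)-V^*(\mathbf x)=\mathbb E^\pi_{M'}\sum_t\beta^t(G_{M'}-\Delta)(\mathbf X_t,A_t).
$$
The terms $\Delta$ vanish if $\pi$ is optimal everywhere. The trajectory in $M'$ has left $(\mathbf x_t)$ by time $t$ with probability at most $t\bar b$. Evaluating the gains along $(\mathbf x_t,a_t)$ therefore changes their expected sum by at most $\sum_t\beta^t\,t\bar b\cdot2H\bar b\le2H^3\bar b^2$. ∎

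### A.2 The Last Episode

Call a policy *admissible* if it is optimal in $M$ from every state in the support of $\mu_K$. Its *bonus* is
$$
B(\pi)=\max_{M'\in\mathbb A_K}\sum_{\mathbf x}\mu_K(\mathbf x)\sum_{t<\tau(\mathbf x)}\beta^tG_{M'}(\mathbf x_t,a_t),
$$
where $(\mathbf x_t,a_t)$ is its trajectory in $M$ from $\mathbf x$.

For a live state $x$, let $\tau_x^-(\mathbf x)$ and $\tau_x^+(\mathbf x)$ be the earliest and latest times at which an optimal trajectory from $\mathbf x$ activates $x$. Both are infinite if $x$ cannot be reached. Set
$$
\underline f(x)=\sum_{\mathbf x}\rho(\mathbf x)\beta^{\tau^+_x(\mathbf x)},\qquad \overline f(x)=\sum_{\mathbf x}\rho(\mathbf x)\beta^{\tau^-_x(\mathbf x)}.
$$

**Lemma 2.** *There is an absolute constant $c_0\ge2$ with the following property. Let $(M,\rho)$ be $\nu$-regular and $K\ge\nu^{c_0}$. Let the learner follow any of the three rules with $\varepsilon_k\le\nu/\sqrt k$. With probability at least $0.9$ over the first $K-1$ episodes:*

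*(i) every live state satisfies $K\underline f(x)-K^{0.7}\le N_K(x)\le K\overline f(x)+K^{0.7}$;*

*(ii) every state satisfies $b_K(x)\le K^{-0.3}\le1/2$;*

*(iii) whichever state of the support starts episode $K$, the policy $\pi_K$ is admissible, and $B(\pi_K)\ge B(\pi)-\varepsilon_K-K^{-0.55}$ for every admissible $\pi$.*

*Proof.* Taking $c_0$ large makes any fixed power of $\nu\log K$ smaller than any fixed positive power of $K$. We use this throughout.

*Total overestimation.* Let $U_k=\max_{M'\in\mathbb A_k}V^*_{M'}(\mu_k)$, so that $U_k\ge V^*(\mu_k)$. Let $Y=\sum_{k<K}\big(U_k-V^{\pi_k}_M(\mu_k)\big)$. By (1) and Lemma 1(a),
$$
\mathbb EY\le2\nu\sqrt K+H\,\mathbb E\sum_{k<K}\ \sum_{t=t_k}^{t_{k+1}-1}b_k(X_{t,A_t}).
$$
Put $H^*=\max_{k<K}H_k$. At the start of the $j$th episode that activates a given state, its count is at least $j-1$. The double sum is thus at most $3SnH^*\sqrt{KL_K}$. We have $t_K\le KH^*$, and geometric tails give $\mathbb E(H^*)^2=O(H^2\log^2K)$. Hence $\mathbb EY\le K^{0.55}$.

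Call episode $k$ *bad* if $\pi_k$ is not optimal from $\mathbf X_{t_k}$. The expected number of bad episodes before episode $K$ is at most $\nu\,\mathbb EY$. By Markov's inequality, with probability at least $0.95$, there are at most $K^{0.6}$ of them, $Y\le K^{0.6}$, and $t_K\le K^2$.

*Proof of (i).* A live state $x$ is activated at most once per episode. In an episode that is not bad, its number of activations lies between
$$
\mathbb 1\{H_k>\tau^+_x(\mathbf X_{t_k})\}\quad\text{and}\quad\mathbb 1\{H_k>\tau^-_x(\mathbf X_{t_k})\}.
$$
Each of these sequences is i.i.d., with means $\underline f(x)$ and $\overline f(x)$ respectively. By Hoeffding's inequality and a union bound, with probability at least $0.95$ all their sums are within $K^{0.6}$ of their means. This proves (i). We work on the intersection of the two events.

*Proof of (ii).* We have $\sqrt{L_K}\le K^{0.05}$. A live state has $\underline f(x)\ge\nu^{-2}$, so (i) gives $N_K(x)\ge K^{0.9}$.

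For a dead state, put $\xi=\max\{1,N_K(d_a)\}^{-1/2}$. For every $k<K$, raising the reward of $d_a$ to $\xi$ gives a model in $\mathbb M_k$. Playing optimally and then activating arm $a$ shows that $U_k\ge V^*(\mu_k)+\beta^T\xi$. Therefore $(K-1)\xi/\nu\le Y$, so $\xi\le K^{-0.35}$. This proves (ii).

*Proof of (iii).* By (1), Lemma 1(a) and (ii),
$$
V^*(\mu_K)-V_M^{\pi_K}(\mu_K)\le\varepsilon_K+H^2K^{-0.3}<\nu^{-2}.
$$
By regularity, $\pi_K$ is admissible.

Let $M_K$ attain the left side of (1). Let $\pi$ be admissible, and let $M'$ attain $B(\pi)$. Without changing $B(\pi)$, we may assume that $\pi$ is optimal everywhere and agrees with $\pi_K$ at $\mathbf d$. We may also assume that $M'$ agrees with $M_K$ whenever a dead arm is activated.

From $\mathbf x$, both policies reach $\mathbf d$ at time $\tau(\mathbf x)$, and their gains coincide from then on. Lemma 1(b) and (1) now give
$$
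-\varepsilon_K\le V^{\pi_K}_{M_K}(\mu_K)-V^\pi_{M'}(\mu_K)\le B(\pi_K)-B(\pi)+4H^3K^{-0.6}.
$$
The last term is at most $K^{-0.55}$. ∎

Under (ii), it is easy to maximize a nonnegative combination of gains at a single local state $x$. One raises the reward by $\theta_Kb_K(x)$ and moves mass $b_K(x)$ from $x^+$ to the state of largest combined value. We use this in both constructions.

## B Proof of Theorem 1

In this section, implied constants depend only on $\beta$.

**Construction.** Put $\kappa=\eta\beta(1-\beta)/4$. Every arm is a path $u\to v\to d$ with
$$
r(u)=\frac{1-\beta+\kappa}{2},\qquad r(v)=\frac12,\qquad r(d)=0.
$$
For an edge $e$, the state $\mathbf x_e$ has both endpoints of $e$ in $u$ and all other arms dead. The distribution $\rho$ gives:

- mass $\eta/(2n)$ to each $\mathbf x_e$;
- mass $1/(2n)$ to each state with one arm in $u$ and the others dead;
- the remaining mass, which is at least $5/16$, to $\mathbf d$.

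We have $r(u)\ge(1-\beta)/2$ and $r(v)-r(u)\ge\beta/4$. So the optimal trajectories from $\mathbf x_e$ play one endpoint twice and then the other twice. From any state in the support, a nonoptimal policy loses at least a constant. The instance is therefore $\nu$-regular with $T=4$ and $\nu=O(n/\eta)$. We work on the event of Lemma 2.

**Radii.** Set $i(u)=0$ and $i(v)=1$. For the copy $x_a$ of $x\in\{u,v\}$ in arm $a$,
$$
\frac{\beta^{i(x)}}{2n}\le\underline f(x_a)\le\overline f(x_a)\le(1+3\eta)\frac{\beta^{i(x)}}{2n}.
$$
Put $b=\sqrt{2nL_K/K}$. For $C$ large enough, Lemma 2(i) gives
$$
\beta^{i(x)}b_K(x_a)=\beta^{i(x)/2}\,b\,(1+O(\eta)). \tag{2}
$$

**Values.** We write $V^*$ as a function of the states of the live arms. Then
$$
2V^*(v)=1,\quad 2V^*(u)=1+\kappa,\quad 2V^*(v,u)=1+\beta(1+\kappa),\quad 2V^*(u,u)=(1+\beta^2)(1+\kappa).
$$
Thus $u$ is slightly better than $v$ for an arm that is alone. When another arm waits in $u$, the preference is reversed:
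$$
D:=2\big(V^*(v,u)-V^*(u,u)\big)=(1+\kappa)\beta(1-\beta)-\kappa\ \ge\ \kappa(4/\eta-1).
$$
In both situations, $v$ is better than $d$.

**Bonus.** Let $\pi$ be admissible, and let $m_a$ be the number of edges $e$ with $\pi(\mathbf x_e)=a$. Put $w_a=1+\eta\beta^2(\deg a-m_a)$. In $B(\pi)$, the activations of $x_a$ have total weight $\beta^{i(x)}w_a/(2n)$ with the arm alone, and $\beta^{i(x)}\eta m_a/(2n)$ with another arm waiting in $u$.

A model in $\mathbb M_K$ uses the same row in both situations. With $W_a(y)=w_aV^*(y)+\eta m_aV^*(y,u)$, we obtain
$$
B(\pi)=\frac1{2n}\sum_a\sum_{x\in\{u,v\}}\beta^{i(x)}b_K(x_a)\Big[\theta_K(w_a+\eta m_a)+\beta\big(\max_yW_a(y)-W_a(x^+)\big)\Big]. \tag{3}
$$
The maximum equals $W_a(v)+\max\{0,W_a(u)-W_a(v)\}$, and
$$
2\big(W_a(u)-W_a(v)\big)=\kappa w_a-\eta m_aD.
$$
This is $\kappa(1+O(\eta))$ and positive if $m_a=0$. It is at most $\kappa(1+2\eta)-\kappa(4-\eta)<0$ if $m_a\ge1$. The bracket in (3) therefore has the form
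$$
\alpha_{a,x}+\eta\alpha'_xm_a+\frac{\beta\kappa}{2}\mathbb 1\{m_a=0\}+O(\eta^2).
$$
Here $\alpha_{a,x}$ does not depend on $\pi$, and $\alpha'_x=O(1)$ depends on neither $\pi$ nor $a$.

The terms $\alpha_{a,x}$ contribute the same amount for every $\pi$. We apply (2) to the other terms and use that $\sum_am_a$ is the number of edges. This gives
$$
B(\pi)=B_0-\frac{\beta(1+\sqrt\beta)\kappa b}{4n}\,\big|\{a:m_a>0\}\big|+O(\eta^2b),
$$
where $B_0$ does not depend on $\pi$.

The set $\{a:m_a>0\}$ is a vertex cover. Starting every edge inside a fixed minimum cover gives an admissible policy for which this set has size $\mathrm{vc}(G)$. Finally, $\kappa=\Theta(\eta)$, and $\varepsilon_K+K^{-0.55}=O(\eta^2b)$ for $C$ large enough. By Lemma 2(iii), the cover defined by $\pi_K$ has size at most $\mathrm{vc}(G)+O(\eta n)$. ∎

**Proof of Corollary 1.** Simulate $K-1$ episodes with $K=\lceil(n/\eta)^C\rceil$. Then restart episode $K$ from each $\mathbf x_e$, with the same memory and random bits, and record the first action. Since $\rho(\mathbf x_e)=\eta/(2n)$, this increases the expected time by only a polynomial factor. Stopping at $100$ times the bound on the expected time adds at most $0.01$ to the failure probability.

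Vertex cover in cubic graphs is NP-hard to approximate within some constant factor [1], and these graphs have $\mathrm{vc}(G)\ge n/2$. With a small constant $\eta$, a polynomial implementation would give $\mathrm{NP}\subseteq\mathrm{BPP}$, hence $\mathrm{NP}=\mathrm{RP}$. This proves (1).

With $C\ge2$ an integer and $\eta=1/(2Cn)$, the cover is minimum. The standard reductions [6] turn a formula with $m$ clauses into a graph of maximum degree $3$ with $O(m)$ vertices. This proves (2). ∎

## C Proof of Theorem 2

In this section, $\beta=1-1/H\ge1/2$ and implied constants are absolute. We write $\langle p\rangle=1+\beta+\dots+\beta^{p-1}$.

### C.1 A Scheduling Problem

Scheduling with few permitted starting times is a classical NP-hard problem [13, 3]. We need a linear-size version without idle time.

**Lemma 3.** *From a 3-CNF formula with $m$ clauses one can build jobs $j\in[n]$ with lengths $p_j\le3$ and total length $T=O(m)$, together with sets $A_j\subseteq\{0,\dots,T-1\}$ of size between $1$ and $3$, with the following property. Call an order of the jobs feasible if, when they run back to back from time $0$, every job $j$ starts in $A_j$. A feasible order exists if and only if the formula is satisfiable, and each feasible order yields a satisfying assignment.*

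*Proof.* By replacing variables with copies linked in a cycle of implications, we may assume that each variable occurs at most three times [15].

Give a variable with $p$ occurrences two blocks of $p$ consecutive slots, so that all blocks partition $\{0,\dots,T-1\}$. Give it one job of length $p$, allowed to start at the beginning of either block. The occupied block encodes the truth value. Each occurrence owns one slot in each of the two blocks. Call $\top$ the slot left free when the literal is true, and call the other one $\bot$.

A clause with slots $(\top_i,\bot_i)_{i\le q}$ receives $q$ unit jobs. Job $0$ has the set $\{\top_1,\dots,\top_q\}$. For $1\le i<q$, job $i$ has the set $\{\bot_i,\top_{i+1},\bot_{i+1}\}$. The total length of all jobs equals the number of slots.

In a feasible order, job $0$ certifies that its clause is true. Conversely, take a satisfying assignment, and let $i^*$ be the first true literal of a clause. Put job $0$ in $\top_{i^*}$. Put each job $1\le i<i^*$ in $\bot_i$, and each job $i\ge i^*$ in the free slot of occurrence $i+1$. This fills every slot exactly once. ∎

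### C.2 The Bandit

Let $\gamma=1/50$ and $\omega=\gamma\beta^{T+1}/8$. Define
$$
c_p=p-1+H\Big(\frac{p\beta^p}{\langle p\rangle}-\beta^2\Big).
$$
Explicitly, $c_1=\beta$, $c_2=1+\beta^2/(1+\beta)$ and $c_3=2-\beta^2(1-\beta)/\langle3\rangle$. All three lie in $[0,2]$.

Arm $j$, with $p=p_j$, has a dead state $d$ and the following live states.

- *Job states* $x^1\to\dots\to x^p\to d$. Their rewards are $0$, except $r(x^p)=\gamma\langle p\rangle\beta^{1-p}\le7\gamma$.
- For each $s\in A_j$, a path $u_s\to v_s\to d$ with
$$
r(u_s)=\frac{8\gamma+\gamma c_p+2\omega(1+\beta^p)\beta^s}{\beta},\qquad r(v_s)=\frac\gamma2-\omega(1+\beta^p)\beta^{2s+p-T-2}.
$$
These satisfy $8\gamma\le r(u_s)\le21\gamma$ and $\gamma/4\le r(v_s)\le\gamma/2$.
- Padding states of reward $\gamma/2$ that lead to $d$, so that the arm has ten states.

In $\mathbf x^\circ$, every arm is in $x^1$. Put
$$
g=\omega(1-\beta)^2\beta^{2T},\qquad \eta=\Big(\frac{g}{C_1TH}\Big)^2,
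$$
where $C_1$ is a large absolute integer. The distribution $\rho$ gives mass $\eta^2$ to $\mathbf x^\circ$. A state with a single live arm has mass $\eta$ if that arm is in $x^1$, in some $u_s$, or in a padding state. It has mass $(1-\beta)\eta$ if the arm is in $x^i$ with $i\ge2$. The remaining mass, at least $1/2$, goes to $\mathbf d$.

**Regularity.** A job activated at times $\tau_1<\dots<\tau_p$ earns
$$
\gamma\sum_i\beta^{\tau_p-p+i}\le\gamma\sum_i\beta^{\tau_i},
$$
with equality exactly when the times are consecutive. An unfinished job earns nothing. Hence $V^*(\mathbf x^\circ)=\gamma\langle T\rangle$, and the optimal trajectories are exactly the back-to-back orders.

Activating a dead arm before time $T$, or interrupting a job, loses at least $\gamma(1-\beta)\beta^T$. With a single live arm, a nonoptimal policy gets stuck on a dead arm and loses at least $\beta^2\gamma/4$. The instance is thus $\nu$-regular with $\nu=(TH\beta^{-T})^{O(1)}$. Since $\beta^{-T}\le4^{T/H}$, Lemma 2 applies for $C$ large enough. We work on its event.

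**Radii.** Initial states with a single live arm contribute exactly $\eta$ to $\underline f(x^i)$ and to $\overline f(x^i)$. This follows by induction on $i$, since $\beta\eta+(1-\beta)\eta=\eta$. The state $\mathbf x^\circ$ contributes at most $\eta^2$. For $C$ large enough, all job states therefore have radius
$$
b\,(1+O(\eta)),\qquad\text{where } b=\sqrt{L_K/(\eta K)}. \tag{4}
$$

### C.3 The Bonus of an Order

Fix an order, and let job $j$ of length $p$ start at time $\sigma$. While it runs, the waiting jobs have total length $W=T-\sigma-p$. Let $V(y)$ be the optimal value when arm $j$ is put in state $y$ in this situation.

The Gittins index equals $\gamma$ at $x^1$. It is larger than $\gamma$ at the other job states and at $u_s$, and it lies in $(0,\gamma)$ at $v_s$. By Gittins' theorem [8], playing a largest index is optimal. With the convention $x^{p+1}=d$, we get, for $1\le i\le p$,
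$$
V(x^{i+1})=\mathbb 1\{i<p\}\,\gamma\langle p\rangle\beta^{-i}+\beta^{p-i}\gamma\langle W\rangle,\qquad V(u_s)=r(u_s)+\beta\gamma\langle W\rangle+\beta^{W+1}r(v_s).
$$
Since $(1-\beta)\langle W\rangle\le1$, we have $V(u_s)\ge7\gamma+\gamma\langle W\rangle$. From any state $y$ other than the $u_s$, the arm yields at most $7\gamma$ in total, so $V(y)\le7\gamma+\gamma\langle W\rangle$. Thus $V$ is maximized at some $u_s$.

Each job state is activated exactly once. So the gains can be maximized separately at each step, whether $\mathbb A_K$ is $\mathbb M_K$ or $\overline{\mathbb M}_K$. By (4),
$$
B(\pi)=b\Big(\theta_K\langle T\rangle+\sum_jJ_j\Big)+O(\eta bTH),\qquad J_j=\sum_{i=1}^{p}\beta^{\sigma+i}\Big(\max_{s\in A_j}V(u_s)-V(x^{i+1})\Big).
$$

Put $z=\beta^\sigma$. Substituting the values of $V$ gives
$$
J_j=\beta\langle p\rangle\max_{s\in A_j}\big(z\,r(u_s)+\beta^{T-p+1}r(v_s)\big)+\gamma\big(\beta^2\langle p\rangle-p\beta^p\big)z\langle W\rangle-\gamma(p-1)\langle p\rangle z.
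$$
Because $z\langle W\rangle=H(z-\beta^{T-p})$, the last two terms equal $-\gamma c_p\langle p\rangle z$ plus a quantity independent of the order. We now insert the rewards and use $(1+\beta^p)\langle p\rangle=\langle2p\rangle$. Up to a quantity independent of the order, $J_j$ equals
$$
8\gamma\langle p\rangle z+\omega\langle2p\rangle\max_{s\in A_j}\big(2z\beta^s-\beta^{2s}\big)
=8\gamma\langle p\rangle z+\omega\langle2p\rangle z^2-\omega\langle2p\rangle\min_{s\in A_j}(z-\beta^s)^2.
$$

For every order, with starting times $\sigma_j$,
$$
\sum_j\langle p_j\rangle\beta^{\sigma_j}=\langle T\rangle,\qquad\sum_j\langle2p_j\rangle\beta^{2\sigma_j}=\langle2T\rangle.
$$
It follows that
$$
B(\pi)=B_0-b\,\omega\sum_j\langle2p_j\rangle\min_{s\in A_j}\big(\beta^{\sigma_j}-\beta^s\big)^2+O(\eta bTH), \tag{5}
$$
where $B_0$ does not depend on $\pi$.

The penalty in (5) is zero for a feasible order and at least $bg$ for any other order. Moreover, $\varepsilon_K+K^{-0.55}\le2H/\sqrt K\le2H\sqrt\eta\,b$. For $C_1$ large enough, this quantity and the error terms of (5) for two orders sum to less than $bg$. By Lemma 2(iii), $\pi_K$ follows a feasible order whenever one exists. Lemma 3 concludes the proof. ∎

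**Proof of Corollary 2.** Take the smallest $K$ allowed by Theorem 2. Simulate the run, conditioned on episode $K$ starting in $\mathbf x^\circ$ and lasting at least $T$ steps. This event is independent of the earlier episodes and has probability at least $\nu^{-2}\ge1/K$. Conditioning therefore multiplies the expected time by at most $K$. Stop the simulation as in Corollary 1, and accept if the order played is feasible.

For (1) and (2), take $H=m+1$, so that $K=\mathrm{poly}(m)$. For (3), fix $H$. An implementation in time $\mathrm{poly}(n)K^{cH}$ would decide 3-SAT in time
$$
\mathrm{poly}(m)\,K^{cH+O(1)}=\mathrm{poly}(m)\,2^{Cm(c+O(1/H))}.
$$
This contradicts rETH when $c$ is small and $H$ is large. ∎

## D Proof of Theorem 3

Let $\overline V$ be the solution of the extended Bellman equation
$$
\overline V(\mathbf x)=\max_a\overline Q(\mathbf x,a),\qquad\overline Q(\mathbf x,a)=\max_{(r',q')\in\mathcal C_k(x_a)}\Big[r'+\beta\sum_yq'(y)\overline V(\mathbf x[y])\Big]. \tag{6}
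$$
Then $\overline V\ge V^*_{M'}$ for all $M'\in\overline{\mathbb M}_k$, with equality for a model $\overline M$ that selects maximizers in (6).

### D.1 Two States per Arm

Let $\bar r(x)$ be the largest reward allowed by $\mathcal C_k(x)$. Label the states of each arm $1$ and $2$ so that $\bar r(1)\ge\bar r(2)$. Let $M^+\in\mathbb M_k$ use these rewards and, in every row, the largest allowed probability of state $1$. Its Gittins indices are computed locally. Let $V$ be its optimal value.

Fix an arm $a$, and suppose that $D=\max_{\mathbf x}\big(V(\mathbf x[2])-V(\mathbf x[1])\big)$ is positive. Let $\mathbf x$ attain this maximum. If another arm were optimal at $\mathbf x[2]$, playing it at $\mathbf x[1]$ would give $D\le\beta D$. So $a$ is optimal at $\mathbf x[2]$. Since $V(\mathbf x[2])>V(\mathbf x[1])$, we get
$$
V(\mathbf x[2])\le\bar r(2)+\beta V(\mathbf x[2]),\qquad V(\mathbf x[1])\ge\bar r(1)+\beta V(\mathbf x[1]).
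$$
Hence $D\le H(\bar r(2)-\bar r(1))\le0$, a contradiction.

State $1$ is therefore always at least as good as state $2$, so $V$ solves (6). The Gittins policy of $M^+$ attains $\overline V$ at every state and satisfies all three rules exactly.

### D.2 Keeping Only a Few Arms

Put $\zeta=\varepsilon/(4H^2)$, so that $\beta^\ell\le\zeta$. For $A\subseteq[n]$, let $\overline V_A$ and $\overline Q_A$ solve (6) with only the arms of $A$.

**Retirement.** For $\lambda\in\mathbb R$, let $\lambda H+\varphi_A(\mathbf x,\lambda)$ be the optimal value when one may also retire with the lump sum $\lambda H$. Then
$$
\varphi_A(\mathbf x,\lambda)=\max\Big\{0,\ \max_{a\in A}\ \max_{(r',q')\in\mathcal C_k(x_a)}\Big[r'-\lambda+\beta\sum_yq'(y)\varphi_A(\mathbf x[y],\lambda)\Big]\Big\}.
$$
This function is nondecreasing in $A$, nonincreasing in $\lambda$, and depends only on the arms of $A$. For disjoint $A$ and $A'$, the sum $\varphi_A+\varphi_{A'}$ is a supersolution of the equation for $A\cup A'$, because both terms are nonnegative. Hence
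$$
\varphi_{A\cup A'}\le\varphi_A+\varphi_{A'}. \tag{7}
$$

For a single arm in state $x$, write $\varphi_{\{a\}}=\max\{0,\psi_x(\lambda)\}$, where $\psi_x$ is the inner maximum above. The function $\psi_x$ is continuous and decreases at rate at least $1$. It has a unique root $I(x)\in[0,1]$. Bisection and value iteration on that arm approximate $I(x)$ within $\zeta/2$ in $\mathrm{poly}(S,\ell)$ operations. Each maximum over $\mathcal C_k(x)$ is found by sorting, as in [11].

**The policy.** At state $\mathbf x$, let $A$ consist of the $\min\{n,\ell\}$ arms with the largest approximate indices. Run $\ell$ sweeps of extended value iteration on the arms of $A$, starting from zero. Play a maximizing arm of the last sweep. This has the stated cost.

**Correctness.** We first show that
$$
\overline V(\mathbf x)\le\overline V_A(\mathbf x)+2H\zeta. \tag{8}
$$
This is clear if $A=[n]$. Otherwise, let $\lambda^*=\min_{a\in A}I(x_a)$. Every arm outside $A$ has index at most $\lambda^*+\zeta$. By (7), for every $\lambda<\lambda^*$,
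$$
\overline V(\mathbf x)\le(\lambda^*+\zeta)H+\varphi_{[n]}(\mathbf x,\lambda^*+\zeta)\le(\lambda^*+\zeta)H+\varphi_A(\mathbf x,\lambda).
$$
As long as some arm $a\in A$ has not been played, $\varphi_A\ge\varphi_{\{a\}}>0$ at level $\lambda$. An optimal policy therefore does not retire before time $\ell$, and
$$
\lambda H+\varphi_A(\mathbf x,\lambda)\le\overline V_A(\mathbf x)+\beta^\ell H.
$$
Letting $\lambda\uparrow\lambda^*$ proves (8).

The last sweep underestimates each $\overline Q_A(\mathbf x,a)$ by at most $\beta^\ell H\le H\zeta$. So the chosen arm $\pi(\mathbf x)$ satisfies
$$
\overline Q(\mathbf x,\pi(\mathbf x))\ge\overline Q_A(\mathbf x,\pi(\mathbf x))\ge\overline V_A(\mathbf x)-H\zeta\ge\overline V(\mathbf x)-3H\zeta.
$$
This holds at every state. Summing these losses along a trajectory in $\overline M$ gives $V^\pi_{\overline M}\ge\overline V-3H^2\zeta\ge\overline V-\varepsilon$. ∎
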